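\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Short Proof that the Greedy Algorithm Fails for\\ Weakly Submodular Functions over a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the maximization of a monotone $\gamma$-weakly submodular function over a matroid constraint. Feldman and Ward showed that the approximation ratio of the greedy algorithm for this problem can be $O(\frac{\gamma}{(1-\gamma)^2 \log n})$, even for a partition matroid with $n$ elements and only two bases. We reprove their theorem using a simpler objective function, for which the technical part of their argument is replaced by one application of the inequality $\ln(1+t) \leq t$. The new proof also improves the bound by a factor of $1-\gamma$.

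\medskip
\noindent\textbf{keywords:} greedy algorithm, weak submodularity, partition matroid, short proof
\end{abstract}

\section{Introduction}

Submodular functions model diminishing returns, and the most basic way to maximize one is to repeatedly take the feasible element of largest gain. For monotone submodular functions, this greedy algorithm has an approximation ratio of $1-1/e$ under a cardinality constraint~\cite{NWF78} and of $1/2$ under a matroid constraint~\cite{FNW78}. To analyze the algorithm on more general objectives, Das and Kempe~\cite{DK18} introduced the \emph{submodularity ratio} $\gamma$, and extended the first of these guarantees to $1-e^{-\gamma}$.

The second guarantee has no such extension. Chen et al.~\cite{CFK18} obtained the ratio $(1+1/\gamma)^{-2}$ for matroid constraints with a randomized variant of the algorithm, and asked whether the deterministic algorithm also has a guarantee depending on $\gamma$ alone. Gatmiry and Gomez-Rodriguez~\cite{GG18} gave a guarantee of order $r^{-1/2}$ for fixed $\gamma$, where $r$ is the rank. Feldman and Ward~\cite{FW26} then answered the question in the negative. For every $\gamma \in (0,1)$, they constructed an instance with $n$ elements and rank $n-1$ on which the ratio is $O(\frac{\gamma}{(1-\gamma)^2\log n})$. Their matroid has only two bases, so the entire loss is caused by a single wrong choice.

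Subsequently, Zhang et al.~\cite{ZFCQT26} determined the worst-case ratio over all matroids of rank $r$ up to a constant factor; for fixed $\gamma \in (0,1)$ it is $\Theta(r^{-1/2})$. Their bad instances are built from a two-variable harmonic mean and, for small $\gamma$, from more general power means. This much faster decay uses a growing number $k$ of wrong choices, in a matroid of rank $n-k$. For $k=1$, their bounds~\cite[Propositions~3.3 and~3.7]{ZFCQT26} do not tend to $0$ with $n$, and hence do not recover the theorem of Feldman and Ward. We give a short, self-contained proof of that theorem in the following slightly stronger form.

\begin{theorem}\label{thm:main}
Let $\gamma \in (0,1)$, and let $N$ be a ground set of size $n \geq 3$. There are a simplified partition matroid $\cM = (N,\cI)$ of rank $n-1$ and a non-negative monotone $\gamma$-weakly submodular function $f\colon 2^N \to \nnR$ on which the approximation ratio of the greedy algorithm, under any tie-breaking rule, is at most\footnote{The assumption $n \geq 3$ excludes only matroids of rank at most $1$, for which the greedy algorithm is optimal.}
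\[
  \frac{3\gamma}{(1-\gamma)\ln(n-1)} = O\left(\frac{\gamma}{(1-\gamma)\log n}\right) \enspace.
\]
\end{theorem}

The outline of our instance is due to Feldman and Ward~\cite{FW26}: an attractive element $v$ blocks an element $o$, and the objective grows like a logarithm in the presence of $o$, but like a convergent series in its absence. They keep the series below the logarithm term by term, by defining each term as a minimum of two expressions. Their proof of weak submodularity then splits according to which expression is smaller, and in the main case it differentiates an auxiliary quotient, confines its maximizer to an interval, and estimates the quotient on that interval.

Two changes make these steps unnecessary. First, we give $o$ a value of its own that covers the \emph{entire sum} of the series. This increases the value of the greedy solution by only a constant factor, and the series no longer has to be compared with the logarithm. Second, we do not search for the worst set of elements to add. We bound the logarithm by one tangent line, and use the slope of this line to \emph{define} the next term of the series.

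\section{Preliminaries}

\paragraph{Set Functions.}
For $f\colon 2^N \to \mathbb{R}$ and $S, T \subseteq N$, we write $f(T \mid S) \triangleq f(S \cup T) - f(S)$, and we shorten $f(\{u\} \mid S)$ to $f(u \mid S)$. The function $f$ is \emph{monotone} if these marginal values are never negative. A monotone $f$ is \emph{$\gamma$-weakly submodular} if
\begin{equation}\label{eq:ws}
  \gamma \cdot f(T \mid S) \leq \sum_{u \in T \setminus S} f(u \mid S) \qquad \forall\; S \subseteq T \subseteq N \enspace.
\end{equation}

\paragraph{Matroids.}
We need only one kind of matroid. A partition of $N$ into $r$ non-empty parts defines a \emph{simplified partition matroid} $(N,\cI)$ of rank $r$. Its collection $\cI$ of \emph{independent} sets consists of the sets having at most one element in each part. The maximal independent sets are called \emph{bases}.

\paragraph{The Greedy Algorithm.}
The algorithm starts from $S = \varnothing$. As long as $S$ is not a base, it adds to $S$ an element $u \notin S$ maximizing $f(u \mid S)$ subject to $S \cup \{u\} \in \cI$. Its approximation ratio on an instance is the value of the final set divided by $\max_{I \in \cI} f(I)$.

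\section{Bad Instance}

We now describe the instance that proves Theorem~\ref{thm:main}. Write $N = Z \cup \{o,v\}$ with $|Z| = n-2$. One part of the matroid $\cM$ is $\{o,v\}$, and each element of $Z$ forms a part by itself. Thus, $\cM$ has rank $n-1$, and its bases are $Z \cup \{v\}$ and $Z \cup \{o\}$. Let $c \triangleq \gamma/(1-\gamma)$, and for every integer $k \geq 0$ let
\[
  p(k) \triangleq \gamma \cdot \sum_{i=1}^{k} i^{-1/\gamma} \qquad\text{and}\qquad q(k) \triangleq c + \ln(1+k) \enspace.
\]
The objective function is
\begin{equation}\label{eq:f}
  f(S) \triangleq 2c \cdot \mathbf{1}[v \in S] +
  \begin{cases}
    q(|S \cap Z|) & \text{if } o \in S \enspace,\\
    p(|S \cap Z|) & \text{if } o \notin S \enspace.
  \end{cases}
\end{equation}

\begin{observation}\label{obs:monotone}
We have $p(k) \leq c$ for every $k \geq 0$, and $f$ is non-negative and monotone.
\end{observation}
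\begin{proof}
Comparing the sum with an integral gives $p(k) \leq \gamma \cdot (1 + \int_1^\infty t^{-1/\gamma}\,\mathrm{d}t) = c$. The claims about $f$ follow because $p$ and $q$ are increasing and $0 \leq p \leq c \leq q$.
\end{proof}

The remaining property of $f$, weak submodularity, is established in Lemma~\ref{lem:ws}. We first derive the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Observation~\ref{obs:monotone} and Lemma~\ref{lem:ws}, $f$ has the required properties. Since $f(\{v\}) = 2c$ and every other singleton has value at most $c$, the greedy algorithm begins by taking $v$. It therefore ends with the base $Z \cup \{v\}$, and its approximation ratio is at most
\[
  \frac{f(Z \cup \{v\})}{f(Z \cup \{o\})} = \frac{2c + p(n-2)}{c + \ln(n-1)} \leq \frac{3c}{\ln(n-1)} = \frac{3\gamma}{(1-\gamma)\ln(n-1)} \enspace. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ws}
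Inequality~\eqref{eq:ws} holds for the function $f$ of~\eqref{eq:f}.
\end{lemma}
\begin{proof}
Fix $S \subseteq T \subseteq N$. If $v \in T \setminus S$, then the first term of~\eqref{eq:f} contributes $2\gamma c$ to the left side of~\eqref{eq:ws} and $2c$ to the right side, and otherwise it contributes nothing. The second term ignores $v$, so we may assume that $v \notin T$. Let $x \triangleq |S \cap Z|$ and $y \triangleq |(T \setminus S) \cap Z|$.

\medskip\noindent\textbf{Case 1: \boldmath$o \notin T \setminus S$.}
Let $g = q$ if $o \in S$, and $g = p$ otherwise. In either case, the increments of $g$ are positive and non-increasing, and so
\[
  \gamma \cdot f(T \mid S) \leq g(x+y) - g(x) \leq y \cdot [g(x+1) - g(x)] = \sum_{u \in T \setminus S} f(u \mid S) \enspace.
\]

\medskip\noindent\textbf{Case 2: \boldmath$o \in T \setminus S$.}
Let $s \triangleq (1+x)^{1/\gamma} \geq 1+x$. Since $\ln(1+y/s) \leq y/s$,
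\begin{equation}\label{eq:tangent}
  \gamma \ln(1+x+y) \leq \gamma \ln(s+y) \leq \gamma \ln s + \frac{\gamma y}{s} = \ln(1+x) + y \cdot [p(x+1) - p(x)] \enspace.
\end{equation}
Observation~\ref{obs:monotone} gives $\gamma \cdot [c - p(x)] \leq c - p(x)$. Adding this inequality to~\eqref{eq:tangent} yields
\[
  \gamma \cdot \underbrace{[q(x+y) - p(x)]}_{f(T \mid S)}
  \leq \underbrace{q(x) - p(x)}_{f(o \mid S)}
  + \underbrace{y \cdot [p(x+1) - p(x)]}_{\sum_{z \in (T \setminus S) \cap Z} f(z \mid S)} \enspace,
\]
which is~\eqref{eq:ws}.
\end{proof}

\paragraph{Remark.}
The proof of Theorem~\ref{thm:main} is now complete. We note that, for fixed $\gamma$, the same argument gives a faster decay on the same matroid if the logarithm is replaced by a small power. Suppose that $n-1 \geq 1/\gamma$, and set $\alpha \triangleq \sqrt{\ln(1/\gamma)/\ln(n-1)} \in (0,1]$ and $\varepsilon \triangleq \gamma^{1/\alpha} = (n-1)^{-\alpha}$. In~\eqref{eq:f}, change the weight of $v$ from $2c$ to $3$, and use
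\[
  p(k) = \varepsilon\alpha \cdot \sum_{i=1}^k i^{\alpha-1} \qquad\text{and}\qquad q(k) = 1 + (1+k)^\alpha \enspace.
\]
Both functions have positive non-increasing increments, and $p(k) \leq \varepsilon k^\alpha \leq 1 \leq q(k)$ for $k \leq n-2$. Hence, monotonicity and Case~1 hold as before. Case~2 holds with $1$ in place of $c$ once we take $s = (1+x)/\varepsilon$ and replace~\eqref{eq:tangent} by
\[
  \gamma (1+x+y)^\alpha \leq \gamma (s+y)^\alpha \leq \gamma s^\alpha + \gamma\alpha s^{\alpha-1} y = (1+x)^\alpha + y \cdot [p(x+1) - p(x)] \enspace.
\]
Every singleton other than $\{v\}$ has value at most $2$, so the greedy algorithm again starts with $v$, and its output has value at most $4$. Its approximation ratio is therefore at most $4(n-1)^{-\alpha} = 4e^{-\sqrt{\ln(1/\gamma) \cdot \ln(n-1)}}$.

\begin{thebibliography}{9}

\bibitem{CFK18}
Lin Chen, Moran Feldman, and Amin Karbasi.
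Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?
In \emph{Proc.\ 35th International Conference on Machine Learning (ICML)}, PMLR 80, pages 804--813, 2018.

\bibitem{DK18}
Abhimanyu Das and David Kempe.
Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection.
\emph{J. Mach. Learn. Res.}, 19(3):1--34, 2018.

\bibitem{FW26}
Moran Feldman and Justin Ward.
On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm.
arXiv:2609.05008, 2026.

\bibitem{FNW78}
Marshall L. Fisher, George L. Nemhauser, and Laurence A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Math. Program. Stud.}, 8:73--87, 1978.

\bibitem{GG18}
Khashayar Gatmiry and Manuel Gomez-Rodriguez.
Non-submodular function maximization subject to a matroid constraint, with applications.
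arXiv:1811.07863, 2018.

\bibitem{NWF78}
George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Math. Program.}, 14(1):265--294, 1978.

\bibitem{ZFCQT26}
Qixin Zhang, Shi Fu, Shengminjie Chen, Chao Qian, and Dacheng Tao.
When weak submodularity meets matroids: How does standard greedy behave?
arXiv:2610.26967, 2026.

\end{thebibliography}

\end{document}
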